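\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{A certified mirror descent method with the exact optimal rate for ill-posed nondifferentiable stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a stochastic convex program has many solutions, one may ask for a solution that minimizes a second convex function. For nondifferentiable objectives and a strongly convex outer function, Amini and Yousefian gave a method that converges to the selected solution almost surely and in mean, with an expected inner level gap of ${\cal O}(1/N^{0.5-\delta})$ for any fixed $\delta>0$. We determine the best inner level rate that is compatible with this convergence, including the leading constant. We develop a method called Certified Regularized Stochastic Mirror Descent (CR-SMD). It converges almost surely and in mean, and its expected inner level gap after $N$ stochastic subgradient calls is at most
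\[
(1+o(1))\,\sigma R\sqrt{2\log\log N/N},
\]
uniformly over the problem class. Here $R$ is the diameter of the domain and $\sigma$ is the noise level. Only second moments are assumed, and the outer function need only be convex. We prove that no almost surely convergent method has a smaller constant, and that for every such method, every rate of smaller order fails on some fixed instance. If only convergence in mean is required, a rate $\rho_N$ is attainable if and only if $\sqrt N\rho_N\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X\subset\mathbf R^n$ be compact and convex, and let $\xi$ be a random variable. Our starting point is the convex program
\begin{align}\label{Pf}\tag{$P_f$}
\mbox{minimize}&\qquad f(x)\triangleq\EXP{F(x,\xi)}\\
\mbox{subject to}&\qquad x\in X.\notag
\end{align}
With $N$ stochastic subgradients, stochastic mirror descent (SMD) attains an expected gap of ${\cal O}(1/\sqrt N)$ \cite{NJLS}. If \eqref{Pf} has several solutions, this guarantee says nothing about which of them is approached. A preference among them is expressed by the selection problem, also called the simple bilevel problem,
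\begin{align}\label{Pfh}\tag{$P_f^h$}
\mbox{minimize}&\qquad h(x)\triangleq\EXP{H(x,\xi)}\\
\mbox{subject to}&\qquad x\in\argmin_{y\in X}f(y).\notag
\end{align}
Suppose $h$ is strongly convex, and let $x_h^*$ be the solution of \eqref{Pfh}. The main theorem of Amini and Yousefian \cite[Theorem 2]{AY} provides, for each $\delta\in(0,0.5)$, a sequence $\{\bar x_N\}$ such that
\begin{equation}\label{eq:AY}
\bar x_N\to x_h^*\ \hbox{ a.s.},\qquad \EXP{\|\bar x_N-x_h^*\|}\to0,\qquad \EXP{f(\bar x_N)}-f^*={\cal O}\left(1/N^{0.5-\delta}\right).
\end{equation}
The goal of this paper is to find exactly how far the third statement can be improved while the first two are kept.

\subsection{Example problems}
\noindent(i) \textbf{Sparse loss minimization.} Let $f$ be an expected hinge loss and $h(x)=\|x\|_1$. To apply \cite{AY}, a quadratic term must be added to $h$, which can change the selected solution. Our results apply to $h$ itself.

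\smallskip
\noindent(ii) \textbf{A linear problem on an interval.} Let $X=[0,1]$, $h(x)=(x-1)^2$ and $F(x,\xi)=\xi x$, where $\xi\in\{-1,1\}$ has mean $\alpha\ge0$. If $\alpha=0$, the iterates must converge to $1$. If $\alpha>0$, an iterate near $1$ has an inner level gap of about $\alpha$. When $\alpha=0$, the sample mean is nevertheless close to $\sqrt{2\log\log N/N}$ infinitely often. This suggests that an almost surely convergent method must ignore slopes of that size. We prove that this is so, and that no other instance is asymptotically harder.

\subsection{Existing methods}
\subsubsection{Iterative regularization}
These methods take steps on $f+\lambda_kh$ with $\lambda_k\to0$; see Solodov \cite{Solodov} for the deterministic case. The IR-SMD method of \cite{AY} is of this type and is the closest work to ours. Kaushik and Yousefian \cite{KY} allow a convex outer function and obtain inner and outer rates ${\cal O}(N^{-b})$ and ${\cal O}(N^{-(0.5-b)})$ for $b\in(0,0.5)$. A stochastic extragradient variant with rate ${\cal O}(N^{-1/4})$ at both levels appears in \cite{JYE}. For smooth problems with sub-Gaussian noise, Giang-Tran et al.\ \cite{GSH} obtain the exponents $b$ and $0.5-b$, up to logarithms, with a projection-free method that also converges asymptotically. Kassing et al.\ \cite{KWD} consider smooth problems in Hilbert spaces. They show that the last iterate converges almost surely to the minimum-norm solution, with any inner level exponent below $1/3$.

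\subsubsection{Constrained reformulations}
A second approach replaces the inner problem by an approximation of the constraint $f(x)\le f^*$. Zhang et al.\ \cite{ZCXZ} obtain near-optimal deterministic complexity in this way. For smooth problems with sub-Gaussian noise, Cao et al.\ \cite{Cao} obtain high-probability bounds of order $\sqrt{\log N/N}$ at both levels. These are bounds on function values for a tolerance fixed in advance. They do not assert almost sure convergence of a sequence of iterates.

\subsubsection{Asymptotic bounds and sequential tests}
For the single level problem \eqref{Pf} in finite dimension, with bounded stochastic subgradients, Hinder and Jiang \cite{HJ} attain the rate $o(1/\sqrt N)$ on each fixed instance by optimizing over shrinking balls. They also prove a matching lower bound. Our results show that this rate is lost once a particular solution has to be selected. In sequential testing, the need for an iterated logarithm goes back to Farrell \cite{Farrell}; see also \cite{ChenLi}. Our Lemma \ref{lem:coin} is a variant of his lower bound.

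\begin{table}[t]
\caption{Comparison of stochastic methods for \eqref{Pfh}}\label{table1}
\centering\small
\smallskip
\begin{tabular}{l|c|c|c|c}
Reference & $f$ & $h$ & Convergence & Inner level rate\\ \hline\hline
Amini \& Yousefian \cite{AY} & nonsmooth & SC & a.s., mean & ${\cal O}(N^{-1/2+\delta})$\\
Cao et al.\ \cite{Cao} & smooth & C & fixed tolerance & ${\cal O}(\sqrt{\log N/N})$\\
Giang-Tran et al.\ \cite{GSH} & smooth & C & asymptotic & ${\cal O}(N^{-1/2+\delta})$\\
Kassing et al.\ \cite{KWD} & smooth & $\|\cdot\|^2$ & a.s., mean & ${\cal O}(N^{-1/3+\delta})$\\ \hline
\textbf{This work} & nonsmooth & C & a.s., mean & $(1+o(1))\sigma R\sqrt{\frac{2\log\log N}{N}}$\\ \hline\hline
\end{tabular}

\smallskip
{\scriptsize C: convex, SC: strongly convex. The rates of \cite{Cao,GSH} hold with high probability. The rate of \cite{KWD} is for the last iterate.}
\end{table}

\subsection{Main contributions}
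Let $R$ be the diameter of $X$, and let $\sigma^2$ bound the variance of the stochastic subgradients of $f$ in each unit direction. Table \ref{table1} compares our rate with earlier ones. Theorems \ref{thm:conv}--\ref{thm:lower} together give the identity
\begin{equation}\label{eq:main}
\min_{\substack{\text{a.s. convergent}\\ \text{methods}}}\ \limsup_{N\to\infty}\ \sqrt{\frac{N}{2\log\log N}}\ \sup_{\text{instances}}\big(\EXP{f(\bar x_N)}-f^*\big)=\sigma R.
\end{equation}
In more detail, we prove the following.
\begin{itemize}
\item[(i)] The CR-SMD method converges almost surely and in mean to the solution set of \eqref{Pfh}, for any convex $h$ (Theorem \ref{thm:conv}). It attains the minimum in \eqref{eq:main}, with an explicit remainder for every $N$ (Theorem \ref{thm:rate}). The leading term does not depend on $h$, the dimension or the prox function.
\item[(ii)] No almost surely convergent method has a smaller constant. The order cannot be improved even if the constant in ${\cal O}(\cdot)$ may depend on the instance (Theorem \ref{thm:lower}). In particular, \eqref{eq:AY} with $\delta=0$ is impossible for every method.
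\item[(iii)] If almost sure convergence is dropped and convergence in mean is kept, the attainable rates are exactly those with $\sqrt N\rho_N\to\infty$ (Theorem \ref{thm:mean}).
\end{itemize}

The method uses regularization only to find the approximate location of the selected solution, and spends ${\cal O}(\sqrt N)$ calls on this task. In the long run almost all calls go into a statistical certificate for the inner level gap. The gap is reduced by local corrections, which are computed only when the certificate requires them.

Several of our tools are known. Differences of function values are estimated from a subgradient at a random point of a segment, as in \cite{ZLJSJ,CMO}. Heavy tails are handled by truncation, as in \cite{Nazin}. The certificate combines an inequality of Delyon \cite{Delyon} with the geometric peeling used for confidence sequences \cite{Howard}. The rule that chooses a correction is related to Morozov's discrepancy principle, and to validation against a reference point as in \cite{Lawrence}.

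Section \ref{sec:prel} states the assumptions and basic lemmas, and Section \ref{sec:alg} describes the method. Convergence is proved in Section \ref{sec:conv} and the rate in Section \ref{sec:rate}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes.

\smallskip
\textbf{Notation:} We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and $\dist$ is the distance in $\|\cdot\|$. Subgradients are taken relative to $X$. The solution sets of \eqref{Pf} and \eqref{Pfh} are $X^*$ and $X_h^*$, and their optimal values are $f^*$ and $h^*$. We write $u_+=\max\{u,0\}$. Logarithms are natural unless a base is shown. For $t\ge1$ we put $\Lambda(t)\triangleq\log\log(\max\{t,e^e\})$, so that $1\le\Lambda(t)\le\sqrt t$.

\section{Preliminaries}\label{sec:prel}
We use the prox setup of \cite{AY}. The function $\omega$ is continuously differentiable on $X$, and its Bregman distance $D(x,y)\triangleq\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$ satisfies
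\[
\frac{\mu_\omega}{2}\|x-y\|^2\le D(x,y)\le\frac{L_\omega}{2}\|x-y\|^2\qquad\hbox{for all }x,y\in X,
\]
with $\mu_\omega>0$. Let $\kappa\triangleq\sqrt{L_\omega/\mu_\omega}\ge1$. For a nonempty closed convex set $Y\subseteq X$, the prox mapping is $\mathcal P_Y(x,g)\triangleq\argmin_{z\in Y}\{\langle g,z\rangle+D(x,z)\}$.

\begin{assumption}[\textbf{Problem properties}]\label{as:prob}
The following hold.
\begin{itemize}
\item[(a)] The set $X$ is compact and convex with diameter $R>0$, and $f$ and $h$ are convex on $X$.
\item[(b)] The stochastic subgradients $g_F(x,\xi)$ and $g_H(x,\xi)$ are jointly measurable, and for all $x\in X$,
\begin{align*}
&g_f(x)\triangleq\EXP{g_F(x,\xi)}\in\partial f(x),\qquad\EXP{\|g_F(x,\xi)\|_*^2}\le C_F^2,\\
&g_h(x)\triangleq\EXP{g_H(x,\xi)}\in\partial h(x),\qquad\EXP{\|g_H(x,\xi)\|_*^2}\le C_H^2,
\end{align*}
where $C_F,C_H>0$.
\item[(c)] The scalar $\sigma\in(0,C_F]$ satisfies $\Var\langle g_F(x,\xi),u\rangle\le\sigma^2\|u\|^2$ for all $x\in X$ and $u\in\mathbf R^n$.
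\end{itemize}
\end{assumption}

\begin{remark}
Part (c) always holds with $\sigma=C_F$, so it adds no restriction to the setting of \cite{AY}. By (b), $f$ and $h$ are Lipschitz on $X$ with constants $C_F$ and $C_H$. Hence $X^*$ and $X_h^*$ are nonempty, compact and convex. If $h$ is strongly convex, then $X_h^*=\{x_h^*\}$.
\end{remark}

\begin{assumption}[\textbf{Oracle}]\label{as:oracle}
A call specifies a point $x\in X$ and one of the two functions. It returns $g_F(x,\xi)$ or $g_H(x,\xi)$ for a fresh independent copy of $\xi$.
\end{assumption}

A \emph{method} chooses its calls, and its output $\bar x_N\in X$ after $N$ calls, as measurable functions of the answers received and of its own randomization. It may know $X$, $C_F$, $C_H$ and $\sigma$. An \emph{instance} is any problem that satisfies Assumption \ref{as:prob} with these data. One iteration of IR-SMD makes two calls. We use the abbreviations
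\[
B\triangleq C_FR,\qquad \tau\triangleq\sigma R\le B,\qquad \eps(t)\triangleq\tau\sqrt{\frac{2\Lambda(t)}{t}},\qquad \psi(t)\triangleq\frac{\Lambda(t)^{1/4}}{\sqrt t},\qquad \nu(t)\triangleq\frac{\eps(t)}{\tau^2}.
\]
The last three functions are non-increasing on $[1,\infty)$, and $\psi(t)=o(\eps(t))$.

The next three lemmas are standard in substance. Their proofs are given in Appendix \ref{app}.

\begin{lemma}[\textbf{Mirror descent}]\label{lem:smd}
Let $Y\subseteq X$ be closed and convex, and let $z_1\in Y$ satisfy $\|u-z_1\|\le r$ for all $u\in Y$, where $r>0$. Given $G>0$ and vectors $g_1,\dots,g_M$, put
\begin{equation}\label{eq:smd}
z_{i+1}=\mathcal P_Y(z_i,\gamma g_i),\qquad\gamma=\frac{r\sqrt{L_\omega\mu_\omega}}{G\sqrt M},\qquad \bar z=\frac1M\sum_{i=1}^Mz_i.
\end{equation}
Then for all $u\in Y$,
\begin{equation}\label{eq:regret}
\sum_{i=1}^M\langle g_i,z_i-u\rangle\le\frac{\kappa r}{2}\Big(G\sqrt M+\frac1{G\sqrt M}\sum_{i=1}^M\|g_i\|_*^2\Big).
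\end{equation}
Suppose further that, given the past, the mean of $g_i$ is a subgradient at $z_i$ of a continuous convex function $\phi$, and the mean of $\|g_i\|_*^2$ is at most $G^2$. Then $\EXP{\phi(\bar z)}-\min_Y\phi\le\kappa rG/\sqrt M$.
\end{lemma}
We write $\mathrm{SMD}(Y,z_1,r,G,M)$ for the point $\bar z$ in \eqref{eq:smd}, and specify the directions $g_i$ separately.

\begin{lemma}[\textbf{Function differences from subgradients}]\label{lem:seg}
Let $x,y\in X$, let $U$ be uniform on $(0,1)$ and independent of $\xi$, and let $Z=\langle g_F(y+U(x-y),\xi),x-y\rangle$. Then
\[
\EXP{Z}=f(x)-f(y),\qquad \EXP{Z^2}\le\min\left\{B^2,\ \tau^2+B\big(f(x)+f(y)-2f^*\big)\right\}.
\]
\end{lemma}

\begin{lemma}[\textbf{Exponential inequalities}]\label{lem:exp}
Let $\ell>0$.
\begin{itemize}
\item[(a)] Let $W_1,\dots,W_M$ be adapted to a filtration $\{\mathcal F_i\}$, with $\EXP{W_i^2\mid\mathcal F_{i-1}}\le s^2$ and $|W_i|\le s\sqrt{M/\ell}$ for some $s>0$. With probability at least $1-e^{-\ell}$,
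\[
\sum_{i=1}^M\big(W_i-\EXP{W_i\mid\mathcal F_{i-1}}\big)\le2s\sqrt{M\ell}.
\]
\item[(b)] Let $W_1,W_2,\dots$ be independent and square integrable, and let $\nu>0$. With probability at least $1-e^{-\ell}$,
\[
\sum_{t=1}^m\Big(W_t-\frac\nu6W_t^2\Big)\le\sum_{t=1}^m\Big(\EXP{W_t}+\frac\nu3\EXP{W_t^2}\Big)+\frac\ell\nu\qquad\hbox{for all }m\ge1.
\]
\end{itemize}
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
The method proceeds in rounds $t=1,2,\dots$, and round $t$ belongs to epoch $j(t)\triangleq\lfloor\log_2t\rfloor$. For a sequence $\{u_j\}$ indexed by epochs, its average over the first $m$ rounds is
\[
\av_m(u_j)\triangleq\frac1m\sum_{t=1}^mu_{j(t)}.
\]
Let $a\ge0$ and $0\le b\le1/2$. Since $t/2<2^{j(t)}\le t$ and $\sum_{t\le m}t^{-b}\le2m^{1-b}$, we have
\begin{equation}\label{eq:av}
\av_m\big(\Lambda(2^j)^a\,2^{-bj}\big)\le3\Lambda(m)^am^{-b},\qquad\sum_{t=1}^m\psi(t)\le2m\psi(m).
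\end{equation}
Fix $x_0\in X$. The method has four components.

\smallskip
\noindent\textbf{Anchors.} The anchor of epoch $j$ is $c_j\triangleq\mathrm{SMD}(X,x_0,R,2C_F,\lceil2^{j/2}\rceil)$, with directions
\[
g_F(z_i,\xi_i)+\lambda_jg_H(z_i,\tilde\xi_i),\qquad\lambda_j\triangleq(C_F/C_H)\,2^{-j/8}.
\]
The anchors converge to $X_h^*$, but their inner level gap may be much larger than the target rate. No other component calls $g_H$.

\smallskip
\noindent\textbf{Fallback points.} Let $y_j\triangleq\mathrm{SMD}\big(X,x_0,R,C_F,\lceil2^j/\sqrt{\Lambda(2^j)}\rceil\big)$, with directions $g_F(z_i,\xi_i)$. These points have a small expected inner level gap, but they ignore $h$.

\smallskip
\noindent\textbf{Local corrections.} For a level $k\in\{0,\dots,j\}$, set
\begin{equation}\label{eq:par}
r=2^{-k}R,\qquad M=2^{j-k},\qquad\ell=2\Lambda(2^j),\qquad\eta_{j,k}\triangleq rC_F\sqrt{\ell/M}=\frac{C_F}{\sigma}\,2^{-k/2}\eps(2^j).
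\end{equation}
Let $Y=\{x\in X:\|x-c_j\|\le r\}$ and $\tilde g=g_F\one\{\|g_F\|_*\le C_F\sqrt{M/\ell}\}$. Compute $w_{j,k}\triangleq\mathrm{SMD}(Y,c_j,r,C_F,M)$ with directions $\tilde g(z_i,\xi_i)$. With $M$ further calls and independent uniform variables $U_i'$, compute
\begin{equation}\label{eq:e}
e_{j,k}\triangleq\eta_{j,k}+\frac1M\sum_{i=1}^M\big\langle\tilde g\big(c_j+U_i'(w_{j,k}-c_j),\xi_i'\big),\,w_{j,k}-c_j\big\rangle.
\end{equation}
This is an estimate of $f(w_{j,k})-f(c_j)$, shifted upward to offset the truncation. For $k>j$ we put $(w_{j,k},e_{j,k})=(c_j,0)$, which needs no calls.

\smallskip
\noindent\textbf{Certificate.} In round $t$, with $j=j(t)$ and a fresh uniform variable $U_t$, one call gives
\begin{equation}\label{eq:Z}
Z_t\triangleq\big\langle g_F\big(y_j+U_t(c_j-y_j),\xi_t\big),\,c_j-y_j\big\rangle,\qquad\tilde Z_t\triangleq Z_t\one\{|Z_t|\le\tau/\psi(t)\}.
\end{equation}
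The quantity $A_m\triangleq\av_m(f(c_j)-f(y_j))$ is estimated by
\begin{equation}\label{eq:T}
T_m\triangleq\frac1m\sum_{t=1}^m\Big(\tilde Z_t-\frac{\nu(m)}6\big(\tilde Z_t^2-\tau^2\big)\Big),
\end{equation}
which requires only two running sums.

\begin{algorithm}[t]
\caption{Certified Regularized Stochastic Mirror Descent (CR-SMD)}\label{alg}
\begin{algorithmic}
\FOR{$m=1,2,\dots$}
\STATE If $m=2^{j(m)}$, compute $c_{j(m)}$ and $y_{j(m)}$.
\STATE Draw $Z_m$ by \eqref{eq:Z} and compute $T_m$ by \eqref{eq:T}.
\FOR{$k=j(m),\,j(m)-1,\dots,0$}
\STATE Compute and store those pairs $(w_{j,k},e_{j,k})$, $j\le j(m)$, that are not yet stored.
\STATE Set $\Gamma_{m,k}:=T_m+\av_m(e_{j,k})$.
\STATE If $k=0$ or $\Gamma_{m,k}\le(1+1/k)\,\eps(m)$, set $k_m:=k$ and end round $m$.
\ENDFOR
\ENDFOR
\STATE \textbf{output after $N$ calls:} Let $m=m(N)$ be the last completed round, and return
\[
\bar x_N:=(1-\theta_N)\av_m(y_j)+\theta_N\av_m(w_{j,k_m}),\qquad\theta_N:=\frac{\eps(N)}{\max\{\eps(N),\Gamma_{m,k_m}\}}.
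\]
If no round has been completed, return $x_0$.
\end{algorithmic}
\end{algorithm}

\smallskip
Algorithm \ref{alg} combines these components. The weight $\theta_N$ enforces the rate by moving the output toward the fallback points when the estimated gap $\Gamma_{m,k_m}$ exceeds $\eps(N)$. The convergence analysis consists mainly of showing that $\theta_N\to1$.

For the analysis, we assign separate independent samples to each anchor, each fallback point, each pair $(j,k)$ and each $Z_t$. All the variables $w_{j,k}$, $e_{j,k}$ and $\Gamma_{m,k}$ are then defined whether or not the algorithm evaluates them. The law of the algorithm is unchanged, because the next task is always determined by answers already received. Assumptions \ref{as:prob} and \ref{as:oracle} are in force from now on.

\section{Convergence analysis}\label{sec:conv}
We first analyze the components separately. We then show in Proposition \ref{prop:level} that the corrections use a vanishing fraction of the calls, and deduce convergence in Theorem \ref{thm:conv}.

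\begin{lemma}[\textbf{Anchors and fallback points}]\label{lem:anchor}
Let $\delta_j\triangleq f(c_j)+f(y_j)-2f^*\ge0$. Then
\[
\EXP{f(y_j)}-f^*\le\kappa B\psi(2^j),\qquad\EXP{\delta_j}\le4\kappa B\,2^{-j/8}.
\]
Moreover, $\delta_j\to0$ and $\dist(c_j,X_h^*)\to0$ almost surely.
\end{lemma}
\begin{proof}
The first bound is Lemma \ref{lem:smd}. Let $\Delta_j\triangleq(f+\lambda_jh)(c_j)-\min_X(f+\lambda_jh)\ge0$. Since $\lambda_jC_H\le C_F$, the anchor directions have second moment at most $(2C_F)^2$. Lemma \ref{lem:smd} gives $\EXP{\Delta_j}\le2\kappa B2^{-j/4}$. Comparison with a point of $X_h^*$ shows that $f(c_j)-f^*+\lambda_j(h(c_j)-h^*)\le\Delta_j$. Therefore
\begin{equation}\label{eq:anchor}
f(c_j)-f^*\le\Delta_j+\lambda_jC_HR,\qquad h(c_j)-h^*\le\Delta_j/\lambda_j.
\end{equation}
We have $\lambda_jC_HR=B2^{-j/8}$ and $\psi(2^j)\le2^{-j/8}$, so the bound on $\EXP{\delta_j}$ follows.

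Both $\sum_j\EXP{\delta_j}$ and $\sum_j\EXP{\Delta_j}/\lambda_j$ are finite. Hence $\delta_j\to0$ and $\Delta_j/\lambda_j\to0$ almost surely. On this event, every accumulation point $c$ of $\{c_j\}$ satisfies $f(c)=f^*$ and $h(c)\le h^*$, and so lies in $X_h^*$. Compactness of $X$ completes the proof.
\end{proof}

The next lemma gives a bound in mean for every correction. It also gives a high-probability bound when the ball around the anchor contains a minimizer of $f$.

\begin{lemma}[\textbf{Local corrections}]\label{lem:corr}
For $0\le k\le j$, the following hold.
\begin{itemize}
\item[(a)] $\EXP{\big(f(w_{j,k})-f(c_j)-e_{j,k}\big)_+}\le B\,2^{-(j+k)/2}$.
\item[(b)] $\Prob\big(\dist(c_j,X^*)\le2^{-k}R\ \hbox{ and }\ f(c_j)+e_{j,k}-f^*>12\kappa\eta_{j,k}\big)\le3\exp(-2\Lambda(2^j))$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on $c=c_j$, use the parameters in \eqref{eq:par}, and write $w=w_{j,k}$ and $\eta=\eta_{j,k}$. Let $b=C_F\sqrt{M/\ell}$ be the truncation level. For every $x\in X$,
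\begin{equation}\label{eq:bias}
\big\|\EXP{\tilde g(x,\xi)}-g_f(x)\big\|_*\le\EXP{\|g_F(x,\xi)\|_*\one\{\|g_F(x,\xi)\|_*>b\}}\le C_F^2/b=\eta/r.
\end{equation}
Given $w$, the summands in \eqref{eq:e} are i.i.d., are bounded by $rb$, and have second moment at most $r^2C_F^2$. By Lemma \ref{lem:seg} and \eqref{eq:bias}, their mean is within $\eta$ of $f(w)-f(c)$.

\smallskip
\noindent(a) Given $w$, the variable $e_{j,k}$ has mean at least $f(w)-f(c)$. Its standard deviation is at most $rC_F/\sqrt M=B2^{-(j+k)/2}$. This proves (a).

\smallskip
\noindent(b) Suppose $\dist(c,X^*)\le r$, and fix $u\in X^*\cap Y$. Let $\tilde g_i$ be the direction used at $z_i$, and let $\hat g_i$ be its conditional mean given the past. Note that $\|z_i-u\|\le2r$. We apply Lemma \ref{lem:exp}(a) three times: to $\|\tilde g_i\|_*^2$ with $s=bC_F$, to $-\langle\tilde g_i,z_i-u\rangle$ with $s=2rC_F$, and to the summands in \eqref{eq:e} with $s=rC_F$. With probability at least $1-3\exp(-\ell)$, we obtain
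\[
\sum_{i=1}^M\|\tilde g_i\|_*^2\le3MC_F^2,\qquad\sum_{i=1}^M\langle\hat g_i-\tilde g_i,z_i-u\rangle\le4M\eta,\qquad e_{j,k}\le f(w)-f(c)+4\eta.
\]
On this event, \eqref{eq:regret} gives $\sum_i\langle\tilde g_i,z_i-u\rangle\le2\kappa rC_F\sqrt M\le2\kappa M\eta$. By convexity and \eqref{eq:bias},
\[
f(w)-f^*\le\frac1M\sum_{i=1}^M\langle g_f(z_i),z_i-u\rangle\le2\kappa\eta+4\eta+2\eta\le8\kappa\eta.
\]
Hence $f(c)+e_{j,k}-f^*\le12\kappa\eta$.
\end{proof}

We turn to the certificate. Let $\mathcal G$ be the $\sigma$-field generated by all anchors and fallback points, and let $\E'$ denote expectation given $\mathcal G$. Given $\mathcal G$, the variables $Z_t$ are independent. Lemma \ref{lem:seg} and the truncation argument in \eqref{eq:bias} give
\begin{equation}\label{eq:mom}
\big|\E'\tilde Z_t-f(c_{j(t)})+f(y_{j(t)})\big|\le\frac{B^2}{\tau}\psi(t),\qquad\E'\tilde Z_t^2\le\min\{B^2,\ \tau^2+B\delta_{j(t)}\}.
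\end{equation}

\begin{lemma}[\textbf{An iterated logarithm bound for the certificate}]\label{lem:lil}
Almost surely,
\[
\limsup_{m\to\infty}\frac{T_m-A_m}{\eps(m)}\le1.
\]
\end{lemma}
\begin{proof}
Fix $q>1$. For each $i\ge1$, apply Lemma \ref{lem:exp}(b) conditionally on $\mathcal G$, with $W_t=\tilde Z_t$, $\nu=\nu(q^i)$ and $\ell=q\Lambda(q^i)$. For large $i$ the failure probability is at most $(i\log q)^{-q}$, which is summable. Almost surely, the inequality of that lemma therefore holds for all large $i$ and all $m$.

Let $q^{i-1}<m\le q^i$. Then $\nu(q^i)\le\nu(m)$. Since $\Lambda(t)/\nu(t)=t\eps(t)/2$, we also have $q\Lambda(q^i)/\nu(q^i)\le q^2m\eps(m)/2$. For large $m$, relations \eqref{eq:T}, \eqref{eq:mom} and \eqref{eq:av} now give
\begin{align*}
T_m&\le\frac1m\sum_{t=1}^m\Big(\tilde Z_t-\frac{\nu(q^i)}6\tilde Z_t^2\Big)+\frac{\nu(m)\tau^2}6\\
&\le A_m+\frac{2B^2}\tau\psi(m)+\frac{\nu(m)}3\big(\tau^2+B\av_m(\delta_j)\big)+\frac{q^2}2\eps(m)+\frac{\nu(m)\tau^2}6.
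\end{align*}
Here $\nu(m)\tau^2=\eps(m)$ and $\psi(m)=o(\eps(m))$. By Lemma \ref{lem:anchor}, $\av_m(\delta_j)\to0$ almost surely. The upper limit is thus at most $\frac13+\frac{q^2}2+\frac16$. Let $q$ decrease to $1$ along a sequence.
\end{proof}

\begin{proposition}[\textbf{Accepted levels and number of calls}]\label{prop:level}
Let $Q_m$ be the number of calls made in rounds $1,\dots,m$.
\begin{itemize}
\item[(a)] We always have $m\le Q_m\le15m$.
\item[(b)] Almost surely, $k_m\to\infty$.
\item[(c)] Almost surely, $Q_m/m\to1$ and $m(N)/N\to1$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The certificate uses $m$ calls. The points $c_j$ and $y_j$ together use at most $3\cdot2^j$ calls, and this number is also $o(2^j)$. Since $\sum_{j\le j(m)}2^j\le2m$, their total is at most $6m$ and is $o(m)$. The corrections of level $k$ use at most $\sum_{j\le j(m)}2^{j-k+1}\le4\cdot2^{-k}m$ calls. So all levels $k\ge k_0$ together use at most $8\cdot2^{-k_0}m$ calls. Taking $k_0=0$ proves (a).

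\smallskip
\noindent(b) Fix $k\ge1$. Since $f(y_j)\ge f^*$,
\[
\Gamma_{m,k}\le T_m-A_m+\av_m\big(f(c_j)+e_{j,k}-f^*\big).
\]
By Lemma \ref{lem:anchor}, almost surely $\dist(c_j,X^*)\le2^{-k}R$ for all large $j$. The probabilities in Lemma \ref{lem:corr}(b) are ${\cal O}(j^{-2})$. By the Borel--Cantelli lemma, almost surely $f(c_j)+e_{j,k}-f^*\le12\kappa\eta_{j,k}$ for all but finitely many $j$. The exceptional epochs contribute ${\cal O}(1/m)=o(\eps(m))$ to the average. Lemma \ref{lem:lil}, \eqref{eq:par} and \eqref{eq:av} then give
\[
\limsup_{m\to\infty}\frac{\Gamma_{m,k}}{\eps(m)}\le1+36\kappa\frac{C_F}\sigma2^{-k/2}\qquad\hbox{a.s.}
\]
For every sufficiently large $k$, the right-hand side is less than $1+1/k$. Such a level passes the test of Algorithm \ref{alg} for all large $m$. Levels are tried in decreasing order starting from $j(m)\to\infty$, so $\liminf_mk_m\ge k$. This proves (b).

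\smallskip
\noindent(c) Fix $k_0$. By (b), levels below $k_0$ are visited in only finitely many rounds, and so use finitely many calls in total. The counts in (a) give $\limsup_mQ_m/m\le1+8\cdot2^{-k_0}$. Since $k_0$ is arbitrary, $Q_m/m\to1$. The last claim follows from $m(N)\le N<Q_{m(N)+1}$.
\end{proof}

\begin{theorem}[\textbf{Almost sure convergence and convergence in mean}]\label{thm:conv}
Let Assumptions \ref{as:prob} and \ref{as:oracle} hold, and let $\{\bar x_N\}$ be the output of Algorithm \ref{alg}. Then $\dist(\bar x_N,X_h^*)\to0$ almost surely and in mean.
\end{theorem}
\begin{proof}
Write $m=m(N)$ and work on the event where the conclusions of Lemma \ref{lem:anchor} and Proposition \ref{prop:level} hold. For large $N$ we have $k_m\ge1$, and so
\[
\Gamma_{m,k_m}\le\Big(1+\frac1{k_m}\Big)\eps(m)\le\Big(1+\frac1{k_m}\Big)\sqrt{\frac Nm}\,\eps(N)=(1+o(1))\,\eps(N).
\]
Hence $\theta_N\to1$. The function $\dist(\cdot,X_h^*)$ is convex and $1$-Lipschitz, and $\|w_{j,k}-c_j\|\le2^{-k}R$ for all $j$ and $k$. Therefore
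\[
\dist(\bar x_N,X_h^*)\le(1-\theta_N)R+2^{-k_m}R+\av_m\big(\dist(c_j,X_h^*)\big)\to0.
\]
Convergence in mean follows by bounded convergence.
\end{proof}

\section{Rate analysis}\label{sec:rate}
The previous section bounded the amount by which $T_m$ can exceed $A_m$. For the rate we need the opposite direction, but only in expectation. Since $m(N)$ is random, we bound a maximum over its possible values.

\begin{lemma}[\textbf{An error bound for the certificate}]\label{lem:under}
For all $N\ge1$,
\[
\EXP{\max_{N/30\le m\le N}(A_m-T_m)_+}\le720\,\kappa\frac{B^2}\tau\psi(N).
\]
\end{lemma}
\begin{proof}
Let $S_m=\sum_{t\le m}(\tilde Z_t-\E'\tilde Z_t)$ and $V_m=\sum_{t\le m}(\tilde Z_t^2-\E'\tilde Z_t^2)$. For $N/30\le m\le N$ we have $\nu(m)\le\sqrt{30}\,\nu(N)\le6\nu(N)$. Relations \eqref{eq:T}, \eqref{eq:mom} and \eqref{eq:av} give
\begin{equation}\label{eq:dec}
m(A_m-T_m)\le\frac{2B^2}\tau N\psi(N)+|S_m|+\nu(N)|V_m|+\nu(N)BN\av_N(\delta_j).
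\end{equation}
Given $\mathcal G$, both $S_m$ and $V_m$ are martingales. For $t\le N$ we have $\E'\tilde Z_t^2\le B^2$ and $\E'\tilde Z_t^4\le B^2\tau^2/\psi(N)^2$. Note also that $\nu(N)=\sqrt{2N}\,\psi(N)^2/\tau$. By Doob's $L^2$ inequality,
\begin{align*}
\EXP{\max_{m\le N}|S_m|}&\le2B\sqrt N\le2BN\psi(N),\\
\nu(N)\,\EXP{\max_{m\le N}|V_m|}&\le\nu(N)\frac{2B\tau\sqrt N}{\psi(N)}=2\sqrt2\,BN\psi(N).
\end{align*}
Lemma \ref{lem:anchor} and \eqref{eq:av} give $\EXP{\av_N(\delta_j)}\le12\kappa BN^{-1/8}$. Since $\sqrt N\psi(N)=\Lambda(N)^{1/4}\le N^{1/8}$, the last term of \eqref{eq:dec} has mean at most $12\sqrt2\,\kappa(B^2/\tau)N\psi(N)$.

Now use $B\le B^2/\tau$, $\kappa\ge1$ and $4+14\sqrt2<24$. The maximum over $m$ of the right-hand side of \eqref{eq:dec} has mean at most $24\kappa(B^2/\tau)N\psi(N)$. Dividing by $m\ge N/30$ gives the claim.
\end{proof}

We can now state the main result.

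\begin{theorem}[\textbf{Convergence and the exact rate of Algorithm \ref{alg}}]\label{thm:rate}
Let Assumptions \ref{as:prob} and \ref{as:oracle} hold, and let $\bar x_N$ be the output of Algorithm \ref{alg} after $N$ calls. Then:
\begin{itemize}
\item[(i)] $\dist(\bar x_N,X_h^*)\to0$ almost surely. In particular, $\bar x_N\to x_h^*$ almost surely if $h$ is strongly convex.
\item[(ii)] $\EXP{\dist(\bar x_N,X_h^*)}\to0$.
\item[(iii)] For every $N\ge1$,
\[
\boxed{\ \EXP{f(\bar x_N)}-f^*\le\sigma R\sqrt{\frac{2\Lambda(N)}N}+1200\,\frac{\kappa C_F^2R}{\sigma}\,\frac{\Lambda(N)^{1/4}}{\sqrt N}.\ }
\]
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) are Theorem \ref{thm:conv}. For $N<15$, part (iii) follows from $f(\bar x_N)-f^*\le B$. Let $N\ge15$, and write $m=m(N)$ and $k=k_m$. Proposition \ref{prop:level}(a) gives $N\ge m\ge\lfloor N/15\rfloor\ge N/30$. Define
\[
d_j\triangleq\sum_{i=0}^j\big(f(w_{j,i})-f(c_j)-e_{j,i}\big)_+.
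\]
By Lemma \ref{lem:corr}(a), $\EXP{d_j}\le4B2^{-j/2}$. Whatever the value of $k$, including $k>j$, we have $f(w_{j,k})\le f(c_j)+e_{j,k}+d_j$. Hence
\[
\av_m\big(f(w_{j,k})-f(y_j)\big)\le\Gamma_{m,k}+(A_m-T_m)_++\av_m(d_j).
\]
By definition, $0<\theta_N\le1$ and $\theta_N\Gamma_{m,k}\le\eps(N)$. Convexity of $f$ gives
\begin{align*}
f(\bar x_N)-f^*&\le\av_m\big(f(y_j)-f^*\big)+\theta_N\av_m\big(f(w_{j,k})-f(y_j)\big)\\
&\le\eps(N)+(A_m-T_m)_++\av_m\big(f(y_j)-f^*+d_j\big)\\
&\le\eps(N)+\max_{N/30\le m'\le N}(A_{m'}-T_{m'})_++30\av_N\big(f(y_j)-f^*+d_j\big).
\end{align*}
The last step uses that the averaged terms are nonnegative. The final expression contains no random index. Taking expectations and applying Lemmas \ref{lem:under} and \ref{lem:anchor} together with \eqref{eq:av}, we obtain
\[
\EXP{f(\bar x_N)}-f^*\le\eps(N)+720\kappa\frac{B^2}\tau\psi(N)+90\kappa B\psi(N)+\frac{360B}{\sqrt N}\le\eps(N)+1200\kappa\frac{B^2}\tau\psi(N).
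\]
Since $B^2/\tau=C_F^2R/\sigma$, this is (iii).
\end{proof}

\begin{remark}
The second term in (iii) is of smaller order than the first only by a factor $(\log\log N)^{1/4}$, and we have not optimized its constant. The theorem identifies the asymptotic rate and does not claim a gain at practical sample sizes. Unlike IR-SMD, the method uses the values of $R$, $C_F$, $C_H$ and $\sigma$, and its corrections use the prox mapping of $X$ intersected with a ball.
\end{remark}

\section{Lower bounds}\label{sec:lower}
We now show that Theorem \ref{thm:rate} cannot be improved, even for a fixed, known, smooth and strongly convex outer function.

Choose $x^-,x^+\in X$ with $\|x^+-x^-\|=R$. Choose $v$ with $\|v\|_*=1$ and $\langle v,x^+-x^-\rangle=R$, and let $s(x)\triangleq\langle v,x-x^-\rangle/R$. For $x\in X$, both $s(x)$ and $1-s(x)=\langle v,x^+-x\rangle/R$ are at most $1$. So $s$ maps $X$ into $[0,1]$. Let $h(x)=a\|x-x^+\|_2^2$, with exact gradients, where $a>0$ is small enough that $\|\nabla h\|_*\le C_H$ on $X$.

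For a non-decreasing function $\pi:[0,1]\to[0,1]$, we define an instance $\mathcal I_\pi$. Let $\xi$ be uniform on $[0,1]$. Let $\chi(u,\xi)=1$ if $\xi\le(1+\pi(u))/2$, and $\chi(u,\xi)=-1$ otherwise. Put
\[
F(x,\xi)=\tau\int_0^{s(x)}\chi(u,\xi)\,du,\qquad g_F(x,\xi)=\sigma\chi(s(x),\xi)\,v.
\]
Since $\chi$ is non-decreasing in $u$, the function $F(\cdot,\xi)$ is convex and $g_F$ is a subgradient of it. We have
\[
f(x)=\tau\int_0^{s(x)}\pi(u)\,du,\qquad f^*=0,\qquad\|g_F(x,\xi)\|_*=\sigma.
\]
Thus $\mathcal I_\pi$ satisfies Assumption \ref{as:prob}, as well as the assumptions of \cite{AY}.

The statistical ingredient is the following variant of Farrell's bound \cite{Farrell}. Its proof is in Appendix \ref{app}.

\begin{lemma}[\textbf{Tests that are eventually correct}]\label{lem:coin}
Under $\Prob_\alpha$, let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ signs with mean $\alpha\in[0,1)$. Let $\vartheta$ be an independent random element whose law does not depend on $\alpha$. Let $\mathcal E_N$ be an event determined by $(\vartheta,\zeta_1,\dots,\zeta_N)$.
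\begin{itemize}
\item[(a)] Suppose $\Prob_0(\mathcal E_N\hbox{ occurs infinitely often})=0$. Let $\beta\in(0,1)$ and $\alpha(N)=\beta\sqrt{2\Lambda(N)/N}$. Then $\liminf_N\Prob_{\alpha(N)}(\mathcal E_N)=0$.
\item[(b)] Suppose $\Prob_0(\mathcal E_N)\to0$. Let $K>0$ and $\alpha(N)=K/\sqrt N$. Then $\Prob_{\alpha(N)}(\mathcal E_N)\to0$.
\end{itemize}
\end{lemma}

\begin{theorem}[\textbf{Optimality under almost sure convergence}]\label{thm:lower}
Consider any method for which $\bar x_N\to x_h^*$ almost surely on every instance $\mathcal I_\pi$.
\begin{itemize}
\item[(i)] With the supremum taken over constant functions $\pi$,
\[
\limsup_{N\to\infty}\ \sup_\pi\ \frac{\EXP{f(\bar x_N)}-f^*}{\sigma R\sqrt{2\log\log N/N}}\ge1.
\]
\item[(ii)] For every positive sequence $\rho_N=o(\sqrt{\log\log N/N})$, there is a single instance $\mathcal I_\pi$ on which
\[
\limsup_{N\to\infty}\frac{\EXP{f(\bar x_N)}-f^*}{\rho_N}=\infty.
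\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $\pi\equiv\alpha$, the successive answers of $g_F$ are $\sigma\zeta_tv$, where the $\zeta_t$ are i.i.d.\ signs with mean $\alpha$. Let $\vartheta$ be the randomization of the method. Fix $\beta\in(0,1)$ and let $\mathcal E_N=\{s(\bar x_N)\le\beta\}$. For $\alpha=0$ we have $x_h^*=x^+$, so almost surely $\mathcal E_N$ occurs only finitely often. By Lemma \ref{lem:coin}(a), $\Prob_{\alpha(N)}(\mathcal E_N)\to0$ along a subsequence. Along it, the instance $\pi\equiv\alpha(N)$ satisfies
\[
\EXP{f(\bar x_N)}\ge\tau\alpha(N)\beta\,\big(1-\Prob_{\alpha(N)}(\mathcal E_N)\big)=(\beta^2-o(1))\,\eps(N).
\]
Let $\beta$ increase to $1$.

\smallskip
\noindent(ii) We construct functions $\pi_0\le\pi_1\le\cdots$ and integers $N_0<N_1<\cdots$, starting from $\pi_0\equiv0$ and $N_0=1$. Each $\pi_i$ will be non-decreasing, zero on $[0,2^{-i})$ and positive on $(2^{-i},1]$.

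Suppose $\pi_{i-1}$ and $N_{i-1}$ have been chosen. For $\mathcal I_{\pi_{i-1}}$ we have $X^*=\{x\in X:s(x)\le2^{1-i}\}$. Moreover $s(x_h^*)=2^{1-i}$, since otherwise a short step toward $x^+$ would stay in $X^*$ and decrease $h$. On this instance, the events
\[
\mathcal E_N=\{s(\bar x_N)\le3\cdot2^{-i-1}\}
\]
therefore occur only finitely often, almost surely. For $\alpha\in[0,1)$, define the non-decreasing function
\[
\pi^\alpha(u)=1-\big(1-\pi_{i-1}(u)\big)\big(1-\alpha\one\{u\ge2^{-i}\}\big).
\]
The oracle of $\mathcal I_{\pi^\alpha}$ can be simulated from signs $\zeta_t$ of mean $\alpha$, without knowing $\alpha$. Let $x$ be the point of the $t$th call to $g_F$. If $s(x)<2^{-i}$, answer with an auxiliary fair sign. Otherwise, answer with the sign $+1$ with probability $\pi_{i-1}(s(x))$, and with $\zeta_t$ with the remaining probability. In both cases the sign has mean $\pi^\alpha(s(x))$.

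Include the auxiliary randomness in $\vartheta$, and apply Lemma \ref{lem:coin}(a) with $\beta=1/2$. Since $\alpha(N)\to0$ and $\alpha(N)/\rho_N\to\infty$, we can choose $N_i>N_{i-1}$ so that $\alpha_i\triangleq\alpha(N_i)$ satisfies
\begin{equation}\label{eq:three}
\Prob_{\alpha_i}(\mathcal E_{N_i})\le\frac14,\qquad\tau\alpha_i2^{-i-2}\ge i\rho_{N_i},\qquad\alpha_i\le\frac{2^{-i-2}}{N_{i-1}}.
\end{equation}
Set $\pi_i=\pi^{\alpha_i}$. This completes the induction.

Let $\pi=\lim_i\pi_i$. By \eqref{eq:three}, $0\le\pi-\pi_i\le\sum_{l>i}\alpha_l\le1/(4N_i)$. Run the method on $\mathcal I_\pi$ and on $\mathcal I_{\pi_i}$ with the same samples and the same randomization. While the two runs agree, the next answers differ with probability at most $1/(4N_i)$. So the outputs at time $N_i$ differ with probability at most $1/4$.

It follows that on $\mathcal I_\pi$ we have $s(\bar x_{N_i})>3\cdot2^{-i-1}$ with probability at least $1/2$. Since $\pi\ge\alpha_i$ on $[2^{-i},1]$, this event implies $f(\bar x_{N_i})\ge\tau\alpha_i2^{-i-1}$. Hence $\EXP{f(\bar x_{N_i})}-f^*\ge i\rho_{N_i}$ for every $i$.
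\end{proof}

Theorems \ref{thm:rate} and \ref{thm:lower}(i) prove \eqref{eq:main}. Our last result shows that the iterated logarithm is caused by the almost sure requirement. Without that requirement, the loss relative to $1/\sqrt N$ may grow arbitrarily slowly, but it must still grow.

\begin{theorem}[\textbf{Attainable rates under convergence in mean}]\label{thm:mean}
Let $\{\rho_N\}$ be a positive sequence. There is a method that satisfies
\[
\EXP{\dist(\bar x_N,X_h^*)}\to0\qquad\hbox{and}\qquad\EXP{f(\bar x_N)}-f^*={\cal O}(\rho_N)
\]
on every instance if and only if $\sqrt N\rho_N\to\infty$. This holds whether or not the constant in ${\cal O}(\cdot)$ may depend on the instance.
\end{theorem}
\begin{proof}
Suppose $\sqrt N\rho_N\to\infty$, and let $K_j=\min\{2^{j/4},\,\inf_{N\ge2^j}\sqrt N\rho_N\}$. Then $K_j>0$ and $K_j\to\infty$. Compute anchors $c_0,c_1,\dots$ in turn as in Section \ref{sec:alg}, but with $2^j$ steps and with $\lambda_j=(C_F/C_H)K_j2^{-j/2}$. Output the latest completed anchor, or $x_0$ if there is none. If the output after $N$ calls is $c_j$, then $2^j\le N<2^{j+3}$. Lemma \ref{lem:smd} gives $\EXP{\Delta_j}\le2\kappa B2^{-j/2}$. By \eqref{eq:anchor},
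\[
\EXP{f(c_j)}-f^*\le(2\kappa+K_j)B\,2^{-j/2},\qquad\EXP{(h(c_j)-h^*)_+}\le\frac{2\kappa C_HR}{K_j}.
\]
The first bound is ${\cal O}(\rho_N)$ uniformly over instances, and both bounds tend to zero. The continuous function $f-f^*+(h-h^*)_+$ on the compact set $X$ vanishes only on $X_h^*$. Hence $\dist(c_j,X_h^*)\to0$ in probability, and therefore in mean.

Conversely, suppose $\sqrt N\rho_N\le C$ for all $N$ in an infinite set $\mathcal N$, and consider a method that converges in mean on every $\mathcal I_\pi$. Repeat the construction in the proof of Theorem \ref{thm:lower}(ii). At stage $i$, convergence in mean gives $\Prob_0(\mathcal E_N)\to0$. Apply Lemma \ref{lem:coin}(b) with $K=iC2^{i+2}/\tau$. All three conditions in \eqref{eq:three} then hold for every sufficiently large $N_i\in\mathcal N$. The rest of that proof uses only \eqref{eq:three}, and it yields an instance with $\EXP{f(\bar x_{N_i})}-f^*\ge i\rho_{N_i}$ for all $i$.
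\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined the cost, at the inner level, of selecting a solution of a nondifferentiable stochastic convex program. If the iterates must converge almost surely, the optimal expected gap is $\sigma R\sqrt{2\log\log N/N}$ to first order, in the sense of \eqref{eq:main}. The CR-SMD method attains it under second moment assumptions and without strong convexity. If the iterates need only converge in mean, the attainable rates are those with $\sqrt N\rho_N\to\infty$. As in \cite{AY}, our guarantee for the outer objective is asymptotic. We leave open whether a single-loop method that uses only the prox mapping of $X$ can attain the optimal constant.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Lemma \ref{lem:smd}}
\begin{proof}
We follow \cite{NJLS}. The optimality condition for $z_{i+1}$ and the three-point identity for $D$ give
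\[
\gamma\langle g_i,z_{i+1}-u\rangle\le D(z_i,u)-D(z_{i+1},u)-D(z_i,z_{i+1}).
\]
Young's inequality gives $\gamma\langle g_i,z_i-z_{i+1}\rangle\le\frac{\gamma^2}{2\mu_\omega}\|g_i\|_*^2+D(z_i,z_{i+1})$. Add the two inequalities, sum over $i$, and use $D(z_1,u)\le L_\omega r^2/2$. This yields
\[
\sum_{i=1}^M\langle g_i,z_i-u\rangle\le\frac{L_\omega r^2}{2\gamma}+\frac\gamma{2\mu_\omega}\sum_{i=1}^M\|g_i\|_*^2,
\]
which is \eqref{eq:regret}. For the last claim, let $u$ minimize $\phi$ over $Y$, take expectations, and use convexity of $\phi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:seg}}
\begin{proof}
The function $\varphi(u)=f(y+u(x-y))$ is convex and $B$-Lipschitz on $[0,1]$. The number $\langle g_f(y+u(x-y)),x-y\rangle$ is a subgradient of $\varphi$ at $u$, so it equals $\varphi'(u)$ for almost every $u$. Hence $\EXP{Z\mid U}=\varphi'(U)$ almost surely, and $\EXP{Z}=\varphi(1)-\varphi(0)$.

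Assumption \ref{as:prob}(b) gives $\EXP{Z^2}\le B^2$. By Assumption \ref{as:prob}(c) and convexity of $\varphi$,
\[
\EXP{Z^2}\le\tau^2+\int_0^1\varphi'(u)^2\,du\le\tau^2+B\int_0^1|\varphi'(u)|\,du=\tau^2+B\big(\varphi(0)+\varphi(1)-2\min\varphi\big).
\]
Finally, $\min\varphi\ge f^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}
\begin{proof}
(a) Let $\lambda=\sqrt{\ell/M}/s$, so that $|\lambda W_i|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\EXP{e^{\lambda W_i}\mid\mathcal F_{i-1}}\le\exp\big(\lambda\EXP{W_i\mid\mathcal F_{i-1}}+\lambda^2s^2\big).
\]
The centered sum $S$ therefore satisfies $\EXP{e^{\lambda S}}\le e^\ell$. As $\lambda\cdot2s\sqrt{M\ell}=2\ell$, Markov's inequality gives the claim.

\smallskip
\noindent(b) The polynomial $1+x+x^2/3$ is positive on $\mathbf R$. The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$, so it is nonnegative. This is the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of \cite{Delyon}. It shows that
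\[
\exp\Big(\sum_{t=1}^m\Big(\nu W_t-\frac{\nu^2}6W_t^2-\nu\EXP{W_t}-\frac{\nu^2}3\EXP{W_t^2}\Big)\Big),\qquad m\ge0,
\]
is a nonnegative supermartingale that starts at $1$. By the maximal inequality for such supermartingales, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coin}}
\begin{proof}
On events determined by $(\vartheta,\zeta_1,\dots,\zeta_N)$, the density of $\Prob_\alpha$ with respect to $\Prob_0$ is $\prod_{t\le N}(1+\alpha\zeta_t)$. Under $\Prob_0$ it has mean $1$ and second moment $(1+\alpha^2)^N\le e^{\alpha^2N}$. For any such event $\mathcal E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Prob_\alpha(\mathcal E)\le\big(e^{\alpha^2N}\Prob_0(\mathcal E)\big)^{1/2},\qquad|\Prob_\alpha(\mathcal E)-\Prob_0(\mathcal E)|\le\big(e^{\alpha^2N}-1\big)^{1/2}.
\end{equation}
The first inequality proves (b).

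For (a), write $a_j=\alpha(2^j)$, $\mathcal A_j=\mathcal E_{2^j}$, $S_j=\sum_{t\le2^j}\zeta_t$ and $\Lambda_j=\Lambda(2^j)=\log j+{\cal O}(1)$. Suppose the claim fails. Then there is $p>0$ with $\Prob_{a_j}(\mathcal A_j)\ge4p$ for all large $j$. Let $K=p^{-1/2}$ and
\[
\mathcal W_j=\{|S_j-a_j2^j|\le K2^{j/2}\}.
\]
Chebyshev's inequality gives $\Prob_{a_j}(\mathcal W_j)\ge1-p$. By hypothesis, there is $j_0$ with $\Prob_0(\bigcup_{i\ge j_0}\mathcal A_i)\le p$. The events
\[
\mathcal D_j=(\mathcal A_j\cap\mathcal W_j)\setminus\bigcup_{j_0\le i<j}(\mathcal A_i\cap\mathcal W_i),\qquad j\ge j_0,
\]
are disjoint. We show that $\Prob_0(\mathcal D_j)\ge p/j$ for all large $j$, which is a contradiction. Let $l_j=\lceil2\log_2\Lambda_j\rceil$.

\smallskip
\noindent\textbf{Step 1: early indices.} The event $\bigcup_{j_0\le i\le j-l_j}\mathcal A_i$ is determined by $\vartheta$ and the first $2^{j-l_j}$ signs. Since $a_j^22^{j-l_j}\le2/\Lambda_j\to0$, relation \eqref{eq:cs} shows that its probability under $\Prob_{a_j}$ is at most $p+o(1)$.

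\smallskip
\noindent\textbf{Step 2: recent indices.} For $j-l_j<i<j$ we have $\Lambda_i/\Lambda_j\to1$ uniformly. On $\mathcal W_i$, and for large $j$,
\[
2^{-i/2}\big(S_i-a_j2^i\big)\ge(a_i-a_j)2^{i/2}-K\ge\beta\sqrt{2\Lambda_i}-\beta\sqrt{\Lambda_j}-K\ge\frac\beta3\sqrt{\Lambda_j}.
\]
Chebyshev's inequality gives $\Prob_{a_j}(\mathcal W_i)\le9/(\beta^2\Lambda_j)$. The union of these events therefore has probability at most $9l_j/(\beta^2\Lambda_j)=o(1)$. Together with Step 1, this gives
\[
\Prob_{a_j}(\mathcal D_j)\ge4p-p-p-o(1)\ge p\qquad\hbox{for large }j.
\]

\noindent\textbf{Step 3: change of measure.} We have $\log(1+x)\le x-x^2/2+x^3/3$ for $x>-1$. On $\mathcal W_j$, the logarithm of the density at time $2^j$ is therefore at most
\[
a_jS_j-\frac{a_j^22^j}2+\frac{a_j^32^j}3\le\beta^2\Lambda_j+K\sqrt{2\Lambda_j}+o(1).
\]
Since $\beta<1$, this is at most $\log j$ for large $j$. Hence $\Prob_0(\mathcal D_j)\ge\Prob_{a_j}(\mathcal D_j)/j\ge p/j$, as required.
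\end{proof}
\end{document}
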